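# The Least Degree of Efficient Estimators for Loss Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multicast loss tomography with independent Bernoulli losses, the maximum likelihood estimator (MLE) of the pass rate to a node with $d\ge3$ children solves an equation of total degree $d$ in the unknown and the observed frequencies. Explicit estimators replace this equation by simpler ones. We determine the degree that a given accuracy requires, among all estimators that are simple roots of a fixed polynomial equation. At degree two, the best asymptotic efficiency that can be guaranteed for all loss rates is exactly $24/25$, for every $d\geq3$. At degree three, a ratio of polynomials is fully efficient. For every $r\ge2$, the least degree that reproduces the MLE up to $O_P(n^{-r/2})$ from $n$ probes is exactly $\min(d,2r-1)$. If the children are receivers whose reports are missing completely at random, each pattern having a known positive probability, the least degree of an efficient estimator rises from $3$ to $2^{d+O(\log d)}$.

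## I. Introduction

Since the work of Cáceres *et al.* [1], the pass rate of a path in a multicast tree has been estimated by solving a polynomial whose degree grows with the number $d$ of children at the end of the path. Several authors have looked for formulae that avoid this step. Duffield *et al.* [2] gave an explicit estimator based on the probes seen below all the children. Zhu [3] attributed the degree of the likelihood equation to the correlations it contains, and obtained an estimator $A_k(i)$ for each $2\le i\le d$ by keeping only the $i$-wise correlations. Another approach merges the children into two groups [3]–[5]. These constructions leave open how good a simple formula can be.

All of these estimators are roots of polynomials in the unknown pass rate and the observed frequencies. The total degree is $d$ for the MLE, $i$ for $A_k(i)$, and $2$ for the two-group estimator. We keep the degree as the measure of simplicity, but allow every polynomial of that degree, whichever correlations it uses.

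The closest earlier results come from statistics. The likelihood equation of [1] is also Darroch's equation for capture–recapture with time-varying capture probabilities [6]. In that field, the efficiency of particular explicit estimators has been studied [7], [8], and Lloyd [9] showed that suitable martingale estimating equations are fully efficient. The existence of *some* efficient explicit estimator follows from the one-step method [10, Sec. 5.7]. For algebraic curved exponential families, Kobayashi and Wynn [11] constructed first- and second-order efficient systems of equations of degree one and two in the parameters. Their theorems do not bound the degree in the data. We know of no earlier lower bound on the total degree in loss tomography or capture–recapture.

For independent losses, $d\ge3$, and estimators that are simple roots of fixed polynomials, this paper makes four contributions:

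- The best worst-case efficiency at degree two is exactly $24/25$. The estimators $A_k(i)$ and the two-group estimator have worst-case efficiency $0$.
- A cubic divided by a quadratic is efficient at all loss rates. For $r\geq2$, an equation of degree at most $2r-1$ reproduces the MLE up to $O_P(n^{-r/2})$, and it is solvable by radicals if $r\le5$.
- No equation of degree below $\min(d,2r-1)$ has that accuracy on a set of loss rates of positive measure, even if it uses the joint observations of all receivers.
- When the children are receivers and their reports are missing completely at random, with every pattern possible, efficiency requires a degree exponential in $d$.

Section II fixes the model and notation. Section III defines degree and accuracy and expresses the variance of an estimator through its correlations. Section IV constructs the estimators, and Section V proves the matching lower bounds. Section VI treats earlier estimators and missing data, and Section VII concludes.

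## II. Assumption, Notation and Statistics

### A. Assumption

A source multicasts $n$ probes down a tree to receivers at the leaves. Each link passes a probe with a fixed probability in $(0,1)$, independently over links and probes. Asymptotic statements about estimators refer to $n\to\infty$ with the tree and the pass rates fixed.

### B. Notation

Fix a node $k$, other than the source, with children $[d]=\{1,\dots,d\}$, where $d\ge3$. Let $A$ be the pass rate of the path from the source to $k$. Let $b_j$ be the probability that a probe at $k$ reaches at least one receiver in the subtree of child $j$. Put

$$q_j=1-b_j,\qquad \rho_j=b_j/q_j,\qquad \theta=(A,b_1,\dots,b_d)\in(0,1)^{d+1}.$$

For $S\subseteq[d]$ we write $q^S=\prod_{j\in S}q_j$, and likewise for other vectors. Braces around small sets are dropped in subscripts.

Let $Y\subseteq[d]$ contain each $j$ independently with probability $b_j$. The set $U$ of children whose subtrees observe a given probe is distributed as $Y$ if the probe reaches $k$, and is empty otherwise.

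### C. Statistics

For nonempty $y\subseteq[d]$, let $\hat p_y$ be the fraction of probes with $U=y$. The statistics $I_k(x)/n=\sum_{y\supseteq x}\hat p_y$ of [3] are an invertible linear transform of $\hat p$, so the choice between them does not affect degrees.

Let $p=(p_y)_{y\neq\emptyset}$ be variables for these fractions, and let $a$ be a variable for the unknown $A$. Define

$$p_\emptyset=a-\sum_{y\ne\emptyset}p_y,\qquad \gamma_S=\sum_{y\cap S\ne\emptyset}p_y,\qquad Z_S=a-\gamma_S=\sum_{y\cap S=\emptyset}p_y .$$

Then $(a,p)$, $(p_y)_{y\subseteq[d]}$ and $(Z_S)_{S\subseteq[d]}$ are three linear coordinate systems on one space. The true values form the *model point* $x(\theta)=(A,p(\theta))$, at which

$$p_y=A\,\mathbb P(Y=y),\qquad Z_S=Aq^S\qquad(y,S\subseteq[d]).$$

The symbol $\partial_a$ denotes differentiation in $a$ with $p$ fixed.

## III. Problem Formulation and Analysis

### A. Maximum Likelihood Estimator

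The likelihood equation of [1] is $G(a,\hat p)=0$, where

$$G=a^{d-1}Z_{[d]}-\prod_{j=1}^dZ_j. \tag{1}$$

With probability tending to one, the MLE of $A$ is the root of this equation near $A$, and its asymptotic variance is the Cramér–Rao bound [1]. The root is simple, because at $x(\theta)$

$$\partial_aG=A^{d-1}\Big(1-q^{[d]}-q^{[d]}\sum_j\rho_j\Big)=A^{d-1}\,\mathbb P(|Y|\ge2)>0. \tag{2}$$

### B. Degree and Accuracy

**Definition 1.** An *estimating polynomial* is a real polynomial $F(a,p)$, not depending on $n$, that vanishes at every model point and has $\partial_aF(x(\theta))\ne0$ for some $\theta$. Such a $\theta$ is called *regular*. The *degree* of $F$ is its total degree.

Almost every $\theta$ is then regular. At a regular $\theta$, the implicit function theorem gives an analytic function $a_F$ near $p(\theta)$ with $F(a_F(p),p)=0$ and $a_F(p(\theta))=A$. Every consistent choice of a root equals $\hat A_F=a_F(\hat p)$ with probability tending to one. Let $v_F(\theta)$ be the variance of the normal limit of $\sqrt n(\hat A_F-A)$.

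**Definition 2.** $F$ is *efficient* at a regular $\theta$ if $v_F=v_G$ there. It has *order* $r$ at $\theta$ if $\hat A_F-\hat A_G=O_P(n^{-r/2})$. Its *worst-case efficiency* $e(F)$ is the infimum of $v_G/v_F$ over regular $\theta$.

**Lemma 1.** *For a regular $\theta$ and an integer $r\geq1$, the following are equivalent:*

1. *$F$ has order $r$ at $\theta$;*
2. *$\hat A_F-\hat A_G=o_P(n^{-(r-1)/2})$;*
3. *$a_F(p)-a_G(p)=O(\|p-p(\theta)\|^r)$ as $p\to p(\theta)$.*

*Proof.* Clearly 3 implies 1, and 1 implies 2. Every value of $U$ has positive probability, so $\sqrt n(\hat p-p(\theta))$ converges to a nonsingular normal vector $\mathcal N$. If 3 fails, the first nonzero homogeneous term $H$ in the Taylor series of $a_F-a_G$ has degree $\ell\le r-1$. Then $n^{\ell/2}(\hat A_F-\hat A_G)$ converges in law to $H(\mathcal N)$, which is almost surely nonzero. Hence 2 fails. ∎

### C. Correlations in an Estimator

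To measure the weight that an estimator gives to each correlation, we use the Bahadur expansion [12]. Put $\psi_j(y)=-1$ if $j\in y$ and $\psi_j(y)=\rho_j$ otherwise, and let $\psi_S=\prod_{j\in S}\psi_j$. These functions form an orthogonal basis under the law of $Y$, and

$$\mathbb E\,\psi_S(Y)^2=\psi_S(\emptyset)=\rho^S,\qquad \mathbf 1[y\cap T=\emptyset]=q^T\sum_{S\subseteq T}\psi_S(y). \tag{3}$$

In the coordinates $(p_y)_{y\subseteq[d]}$, expand the gradient of $F$ at $x(\theta)$ as

$$g(y)=\frac{\partial F}{\partial p_y}=\sum_Sc_S\psi_S(y).$$

We call $c_S$ the *weight* of correlation $S$. Finally, define

$$\Omega=\sum_{|S|\ge2}\rho^S,\qquad \langle c\rangle=\frac1\Omega\sum_{|S|\ge2}\rho^Sc_S .$$

**Lemma 2.** *At a regular $\theta$ we have $c_S=0$ for $|S|\le1$, and*

$$v_F=A(1-A)+AV_F,\qquad V_F=\frac{\mathbb E\,g(Y)^2}{g(\emptyset)^2}=\frac{\langle c^2\rangle}{\Omega\langle c\rangle^2}. \tag{4}$$

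*Moreover $V_G=1/\Omega$, and $F$ is efficient at $\theta$ if and only if it has order $2$ there. If $F$ is homogeneous, then*

$$e(F)=\inf\frac{V_G}{V_F}=\inf\frac{\langle c\rangle^2}{\langle c^2\rangle}, \tag{5}$$

*with the infima over regular parameters.*

*Proof.* Differentiating $F(x(\theta))=0$ in $A$ gives $\mathbb E\,g(Y)=0$. Differentiating in $b_j$ gives $\mathbb E\,g(Y)\psi_j(Y)=0$. Thus $c_S=0$ for $|S|\le1$.

We have $\partial_aF=g(\emptyset)$, and the derivative of $a_F$ in $p_y$ is $\phi(y)=1-g(y)/g(\emptyset)$. As $\phi(\emptyset)=0$, the delta method gives

$$v_F=\operatorname{Var}\phi(U)=A\,\mathbb E\,\phi(Y)^2-A^2 .$$

Together with (3), this proves (4).

By (3), the gradient of $G$ is $A^{d-1}q^{[d]}\sum_{|S|\ge2}\psi_S$, so $V_G=1/\Omega$. By Cauchy–Schwarz, $V_F\ge V_G$, with equality exactly when $c_S$ is constant on $|S|\ge2$. This says that $a_F$ and $a_G$ have the same gradient, which by Lemma 1 means order $2$.

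If $F$ is homogeneous, neither regularity nor $V_F$ depends on $A$. The ratio $v_G/v_F=(1-A+V_G)/(1-A+V_F)$ is at least $V_G/V_F$ and tends to it as $A\to1$. This gives (5). ∎

An efficient estimator must therefore weight all correlations equally. The next two sections determine the degree that this requires.

## IV. Explicit Estimators

### A. An Estimator of Degree Two

Dividing the children into $T$ and its complement $T^c$ gives the two-group polynomial

$$H_T=aZ_{[d]}-Z_TZ_{T^c}=a(\gamma_T+\gamma_{T^c}-\gamma_{[d]})-\gamma_T\gamma_{T^c}.$$

By (3), its weight $c_S$ is $Aq^{[d]}$ if $S$ meets both groups, and $0$ otherwise. We combine all divisions so that the weights become nearly equal. Let

$$\omega=\frac{1+\sqrt{-2}}2,\qquad \lambda_T=2^{1-d}+\frac23\operatorname{Re}\big(\omega^{|T|}\,\bar\omega^{\,d-|T|}\big),\qquad F^*=\sum_{T\subseteq[d]}\lambda_TH_T .$$

The estimator is

$$a_{F^*}=\frac{\sum_T\lambda_T\,\gamma_T\gamma_{T^c}}{\sum_T\lambda_T\,(\gamma_T+\gamma_{T^c}-\gamma_{[d]})}. \tag{6}$$

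Like the pairwise estimator of [3], it is a quadratic form divided by a linear form.

**Theorem 1.** *Every $\theta$ is regular for $F^*$, and $e(F^*)\ge24/25$.*

*Proof.* Let $|S|=s\geq2$. For any complex $z$, the sum of $z^{|T|}(1-z)^{d-|T|}$ over those $T$ for which $S$ meets both $T$ and $T^c$ is $1-z^s-(1-z)^s$. Since $1-\omega=\bar\omega$, the weights of $F^*$ are $c_S=Aq^{[d]}h(s)$, where

$$h(s)=2(1-2^{1-s})+\tfrac23(1-u_s),\qquad u_s=\omega^s+\bar\omega^s .$$

The recursion $u_s=u_{s-1}-\frac34u_{s-2}$, with $u_0=2$ and $u_1=1$, gives the following values.

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $h(s)$ | $2$ | $3$ | $3$ | $5/2$ | $17/8$ | $35/16$ | $41/16$ | $93/32$ |

For $s\ge10$ we have $|u_s|\le2(3/4)^5<1/2$, so $\frac73-2^{-8}\le h(s)\le3$. Hence $2\le h(s)\le3$ for all $s\ge2$. In particular $\partial_aF^*=\Omega\langle c\rangle>0$.

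The last step is the Kantorovich inequality. Averaging $(h-2)(3-h)\ge0$ gives

$$\langle h^2\rangle\le5\langle h\rangle-6\le\tfrac{25}{24}\langle h\rangle^2,$$

where the second inequality is $(5\langle h\rangle-12)^2\ge0$. Now apply (5). ∎

### B. Estimators of Higher Degree

For $2\le j\le d$, compare child $j$ with the group of its predecessors:

$$D_j=aZ_{[j]}-Z_{[j-1]}Z_j=a(\gamma_{[j-1]}+\gamma_j-\gamma_{[j]})-\gamma_{[j-1]}\gamma_j .$$

These are the terms of Schnabel's estimator [13], and weighting them is the idea of the martingale methods in [9]. The efficient multiplier of $D_j$ is $q_{j+1}\cdots q_d$. We estimate this product by a single observed frequency, up to a common factor, and then correct the error.

For $S\subseteq\{2,\dots,d\}$, let $W_S=\gamma_{S\cup\{1\}}-\gamma_S$. This is the fraction of probes observed in subtree $1$ and in no subtree of $S$. Its model value is $Ab_1q^S$. Write $(j,l]=\{j+1,\dots,l\}$. Define a vector $w$ and a matrix $C$, with indices in $\{2,\dots,d\}$, by

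$$w_j=W_{(j,d]},\qquad C_{jl}=\begin{cases}aW_{(j,l]}-W_{(j,l-1]}Z_l,&j<l,\\0,&j\ge l.\end{cases}$$

Every $D_j$ and $C_{jl}$ is a quadratic form that has degree at most one in $a$ and vanishes at all model points. For $r\ge2$, put

$$F_r=\sum_{i=0}^{r-2}(a\gamma_1)^{r-2-i}\,D^{\mathsf T}(-C)^iw. \tag{7}$$

**Theorem 2.** *$F_r$ is an estimating polynomial of total degree at most $2r-1$ and of degree at most $r-1$ in $a$. Every $\theta$ is regular, and $F_r$ has order $r$ at every $\theta$.*

*Proof.* The degree bounds follow from (7). Let $Q_j=\prod_{l>j}(Z_l/a)$ for $1\le j\le d$, and let $Q=(Q_2,\dots,Q_d)^{\mathsf T}$. Since $Z_lQ_l=aQ_{l-1}$, two sums telescope:

$$D^{\mathsf T}Q=a\sum_{j=2}^d\big(Z_{[j]}Q_j-Z_{[j-1]}Q_{j-1}\big)=a^{2-d}G,$$

$$(CQ)_j=a\sum_{l>j}\big(W_{(j,l]}Q_l-W_{(j,l-1]}Q_{l-1}\big)=aw_j-a\gamma_1Q_j .$$

The second identity says $aw=(a\gamma_1I+C)Q$. Substituting it in (7) and using the first gives

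$$aF_r=(a\gamma_1)^{r-1}a^{2-d}\,G-D^{\mathsf T}(-C)^{r-1}Q. \tag{8}$$

Each summand of the last term contains $r$ factors that vanish at the model points. Thus $F_r$ vanishes there, and by (2),

$$\partial_aF_r(x(\theta))=(A^2b_1)^{r-1}\,\mathbb P(|Y|\ge2)>0 .$$

Setting $a=a_G(p)$ in (8) gives $F_r(a_G(p),p)=O(\|p-p(\theta)\|^r)$. By the mean value theorem, $a_{F_r}(p)-a_G(p)$ obeys the same bound. Lemma 1 completes the proof. ∎

**Corollary 1.** *For every $d\geq3$, the following ratio of a cubic to a quadratic is efficient at every $\theta$:*

$$a_{F_2}=\frac{\sum_{j=2}^d\gamma_{[j-1]}\,\gamma_j\,W_{(j,d]}}{\sum_{j=2}^d(\gamma_{[j-1]}+\gamma_j-\gamma_{[j]})\,W_{(j,d]}}. \tag{9}$$

*Proof.* Apply Theorem 2 with $r=2$ and Lemma 2. ∎

Formula (9) uses $O(d)$ counts and $O(d)$ arithmetic operations. For $r\le5$, the equation $F_r=0$ is at most quartic in $a$, so it is explicit in the sense of [3]. Its real root nearest to (9) is a consistent choice.

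## V. Optimality of the Estimators

We now show that neither construction can be improved, beginning with degree two.

**Theorem 3.** *Every estimating polynomial of degree at most two has $e(F)\le24/25$.*

*Proof.* Varying $A$ shows that each homogeneous part of $F$ vanishes at all model points. The model point is proportional to $(\rho^y)_{y\subseteq[d]}$, and these monomials are linearly independent. So $F$ has no constant or linear part, and

$$F=\sum_{y,y'\subseteq[d]}B_{yy'}p_yp_{y'}$$

with $B$ symmetric. In this proof we rescale the gradient to $g(y)=2\sum_{y'}B_{yy'}\rho^{y'}$.

Suppose that $e(F)=1/(1+\kappa)$ with $0\le\kappa<1/24$. By (4) and (5),

$$\Omega\sum_y\rho^yg(y)^2\le(1+\kappa)\,g(\emptyset)^2\prod_j(1+\rho_j). \tag{10}$$

Regular parameters are dense, so (10) holds for all $\rho\in[0,\infty)^d$. We reach a contradiction in four steps.

*1) Only disjoint sets are paired.* Suppose $B_{yy'}\ne0$ and $j\in y\cap y'$. Fix the other odds at positive values for which the coefficient of $\rho_j$ in $g(y)$ is nonzero. As $\rho_j\to\infty$, the left side of (10) is at least a positive multiple of $\rho_j^4$, while the right side is $O(\rho_j^3)$. This is impossible.

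*2) Some term involves at most two children.* Let $\sigma$ be the least value of $|y|+|y'|$ with $B_{yy'}\neq0$, and call a pair attaining it minimal. Take a minimal pair and put $\rho=\varepsilon\xi$. For a generic positive vector $\xi$, the quantity $g(y)$ has exact order $\varepsilon^{|y'|}$ as $\varepsilon\to0$. The left side of (10) is then at least a positive multiple of $\varepsilon^{2\sigma+2-|y|}$, and the right side is $O(\varepsilon^{2\sigma})$. Hence $|y|\le2$, and by symmetry $|y'|\le2$.

If $\sigma\ge3$, it follows that no minimal pair contains $\emptyset$. The right side is then $O(\varepsilon^{2\sigma+2})$, and the same comparison forces $y=\emptyset$, a contradiction. So $\sigma\le2$.

*3) Reduction to three children.* Relabel the children so that a minimal pair lies in $\{1,2\}$, and set $\rho_j=0$ for $j>3$. Only the terms of $F$ with $y,y'\subseteq[3]$ now enter (10). They pair disjoint sets, and their sum vanishes identically at $p_y=\rho^y$. Their sum therefore has the form

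$$\sum_{i=1}^3\Big[\mu_i(p_\emptyset p_{jl}-p_jp_l)+\nu_i(p_\emptyset p_{123}-p_ip_{jl})\Big],\qquad\{i,j,l\}=[3].$$

By step 2, some $\mu_i\ne0$. With $\mu=\sum_i\mu_i$ and $\nu=\sum_i\nu_i$, the gradient is

$$g(\emptyset)=\sum_i\mu_i\rho_j\rho_l+\nu\rho_1\rho_2\rho_3,\qquad g(\{i\})=-\mu_j\rho_l-\mu_l\rho_j-\nu_i\rho_j\rho_l,$$

$$g(\{j,l\})=\mu_i-\nu_i\rho_i,\qquad g([3])=\nu .$$

*4) Three choices of odds.* First put $\rho=\varepsilon\xi$, divide (10) by $\varepsilon^4$ and let $\varepsilon\to0$. With $z_i=\xi_j\xi_l$, which ranges over all positive triples, we obtain

$$\Big(\sum_iz_i\Big)\Big(\sum_i\mu_i^2z_i\Big)\le(1+\kappa)\Big(\sum_i\mu_iz_i\Big)^2 .$$

The left side is positive, so no two of the $\mu_i$ have opposite signs. Replacing $F$ by $-F$ if necessary, we have $\mu_i\ge0$ and $\mu>0$.

Next fix $\rho_i=t>0$ and let $\rho_j=\rho_l\to\infty$. The leading terms of (10) come from $y=\emptyset$ and $y=\{i\}$, and they give $t\nu_i^2\le\kappa(\mu_i+\nu t)^2$. Dividing by $t$ and taking the infimum over $t$ yields $\nu_i^2\le4\kappa\mu_i\max(\nu,0)$. Summing over $i$ gives $\nu^2/3\le4\kappa\mu\max(\nu,0)$, so

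$$0\le\nu\le12\kappa\mu<\mu/2. \tag{11}$$

Finally take $\rho_1=\rho_2=\rho_3=2$, where $\Omega=20$ and $\prod_j(1+\rho_j)=27$. Apply Cauchy–Schwarz to the three singletons and to the three pairs:

$$\sum_y\rho^yg(y)^2\ge16(\mu+2\nu)^2+\tfrac{32}3(\mu+\nu)^2+\tfrac43(\mu-2\nu)^2+8\nu^2=28\mu^2+80\mu\nu+88\nu^2 .$$

Since $g(\emptyset)=4(\mu+2\nu)$, inequality (10) implies $32(2\mu-\nu)^2\le432\,\kappa(\mu+2\nu)^2$. By (11),

$$\kappa\ge\frac2{27}\Big(\frac{2\mu-\nu}{\mu+2\nu}\Big)^2>\frac2{27}\cdot\frac9{16}=\frac1{24},$$

a contradiction. ∎

For higher degrees we count zeros on a line, as in Bézout's theorem. The line joins two complex model points and has high contact with the hypersurface $G=0$ at both.

**Theorem 4.** *Let $r\ge2$. An estimating polynomial that has order $r$ on a set of parameters of positive Lebesgue measure has degree at least $\min(d,2r-1)$. Some estimating polynomial of that degree has order $r$ at every parameter.*

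*Proof.* Given the lower bound, the second statement follows by taking $G$ or $F_r$. We prove the lower bound in three steps, working in the coordinates $Z_S$, with $Z_\emptyset=a$.

*1) An algebraic form of the hypothesis.* Let $f$ be obtained from $F$ by substituting $a^{1-d}\prod_jZ_j$ for $Z_{[d]}$. Then

$$F=f+uG, \tag{12}$$

where $f$ and $u$ are polynomials in the $Z_S$ and $1/a$.

Suppose $F$ has order $r$ at $\theta$. The substitution moves a point $x$ near $x(\theta)$ to a point on $G=0$ within distance $O(\|x-x(\theta)\|)$ of $x(\theta)$. That point has the form $(a_G(\bar p),\bar p)$, so Lemma 1 gives

$$f(x)=F(a_G(\bar p),\bar p)=O(\|x-x(\theta)\|^r).$$

Thus all partial derivatives of $f$ of order less than $r$ vanish at $(Aq^S)_S$. Their values there are polynomials in $A$, $1/A$ and $q$. They vanish on a set of positive measure, and hence for all complex $q$ and $A\ne0$. Since $r\ge2$, we also have $\partial_aF=u\,\partial_aG$ at model points, so $u$ does not vanish at all of them.

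The decomposition (12) respects homogeneous parts, and different parts contribute different powers of $A$ to each of these derivatives. We may therefore replace $F$ by a homogeneous part, of degree $m\le\deg F$, with two properties:

- $f$ vanishes to order at least $r$ at $(q^S)_S$ for every $q\in\mathbb C^d$;
- $u((q^S)_S)$ is a nonzero polynomial in $q$.

*2) The line.* Put $M=\min(d,2r-1)$, $i=\lceil M/2\rceil$ and $l=\lfloor M/2\rfloor$. Then $1\le i\le r$ and $1\le l\le r-1$. Define $z_1,\dots,z_d\in\mathbb C$ by factoring

$$(s+t)^d-s^lt^i(s+t)^{d-M}=\prod_{j=1}^d(s+tz_j).$$

The coefficients of $s^d$ and $t^d$ on the left are both $1$. So the factorisation exists and $z^{[d]}=1$. As no $z_j$ is zero, we can choose $q$ with $q^{[d]}\ne0$ such that the points

$$x=(q^S)_S,\qquad x'=(q^Sz^S)_S$$

satisfy $u(x')\ne0$. By (1),

$$G(sx+tx')=q^{[d]}\Big[(s+t)^d-\prod_j(s+tz_j)\Big]=q^{[d]}s^lt^i(s+t)^{d-M}. \tag{13}$$

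*3) Counting zeros.* The function $\Phi(s,t)=F(sx+tx')$ is a binary form of degree $m$. Both $f$ and $u$ are analytic near $x$ and $x'$, where $a=1$. By (12) and (13), as $t\to0$ and $s\to0$ respectively,

$$\Phi(1,t)=O(t^r)+O(t^i),\qquad \Phi(s,1)=O(s^r)+u(x')q^{[d]}s^l\,(1+O(s)).$$

Since $i\le r$, the first relation shows that $t^i$ divides $\Phi$. Since $l<r$, the second shows that $s^l$ divides $\Phi$ and that $\Phi\ne0$. Hence $m\ge i+l=M$. ∎

The lower bound holds, for instance, even if accuracy is required only when all loss rates are below one percent. It also survives when more statistics are allowed.

**Corollary 2.** *Let $\tilde F$ be an estimating polynomial in $a$ and the frequencies of the joint outcomes at all receivers of the tree. If $\tilde F$ has order $r\geq2$ on a set of link pass rates of positive measure, its degree is at least $\min(d,2r-1)$.*

*Proof.* Keep free the pass rates of the link into $k$ and of the $d$ links out of $k$. By Fubini's theorem, the other rates can be fixed so that the hypothesis holds for a set of free rates of positive measure. The coordinates of $\theta$ are fixed positive multiples of the free rates.

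For $y\neq\emptyset$, the law of the joint outcome given $U=y$ does not depend on the free rates. Neither does the marginal law of the receivers that are not below $k$. The probabilities of outcomes with $U=\emptyset$ follow from these by subtraction. The joint law is therefore $\Lambda(p(\theta))$ for a fixed affine map $\Lambda$ such that $\Lambda(p)$ gives mass $p_y$ to $\{U=y\}$.

Now $F(a,p)=\tilde F(a,\Lambda(p))$ is an estimating polynomial of no larger degree, and $a_F=a_{\tilde F}\circ\Lambda$. All joint outcomes have positive probability, so Lemma 1 applies to $\tilde F$ with the same proof. Its condition 3 passes to $F$, and Theorem 4 applies. ∎

### A. Example

Take the example of [2], [3], with $d=3$ and $A=b_1=b_2=b_3=\alpha$. With $\rho=\alpha/(1-\alpha)$, Lemma 2 gives $v_F=\alpha(1-\alpha)+\alpha V_F$, where $V_F$ is as follows.

| Estimator | Degree | $V_F$ |
|---|---|---|
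| $A_k(3)$ of [2], [3] | 3 | $(3\rho+1)/(4\rho^3)$ |
| $A_k(2)$ of [3] | 2 | $1/(3\rho^2)$ |
| Estimator (6) | 2 | $(3\rho+4)/\big(3\rho^2(\rho+2)^2\big)$ |
| Estimator (9) and the MLE | 3 | $1/\big(\rho^2(\rho+3)\big)$ |

In terms of $\bar\alpha=1-\alpha$, the first two rows reproduce the expansions $\bar\alpha-\frac14\bar\alpha^2$ and $\bar\alpha-\frac23\bar\alpha^2$ reported in [3]. The last two both give $\bar\alpha-\bar\alpha^2+O(\bar\alpha^3)$. At $\rho=2$, the ratio of the last entry to the one above it is $24/25$.

## VI. Estimator Evaluation

### A. Other Estimators

The estimators $A_k(i)$ and the local estimators of [3] are roots of

$$a^{i-1}\sum_{S\in\mathcal X}\ \sum_{y\supseteq S}p_y-\sum_{S\in\mathcal X}\ \prod_{j\in S}\gamma_j, \tag{14}$$

where $2\le i\le d$ and $\mathcal X$ consists of all $i$-subsets of $[d]$, or of a single one.

**Corollary 3.** *For $d\ge3$, each polynomial (14) and each $H_T$ with $\emptyset\ne T\ne[d]$ has worst-case efficiency $0$.*

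*Proof.* We use (5) and the bound $\langle c\rangle^2/\langle c^2\rangle\le\langle\mathbf 1[c\ne0]\rangle$.

For (14) with $i<d$, each term of the gradient depends on fewer than $d$ children, so $c_{[d]}=0$. When all odds tend to infinity, the average $\langle\cdot\rangle$ concentrates on $S=[d]$.

For $H_T$, some pair $S$ lies within one group and has $c_S=0$. The average concentrates on this pair when the other odds tend to zero.

For (14) with $i=d$, the identity $\mathbf 1[j\in y]=b_j-q_j\psi_j(y)$ shows that $c_S$ is proportional to $(-1)^{|S|}/\rho^S$ for $|S|\ge2$. Hence $V_F=(d-1)^{-2}\sum_{|S|\ge2}1/\rho^S$. If all odds equal $\varepsilon\to0$, then $V_G/V_F=O(\varepsilon^{d-2})$. ∎

These limits take $A\to1$ first, so they do not conflict with the first-order variance results of [2], [3]. The two-group estimator is described in [4], [5] as performing as well as the MLE. It is the MLE for the merged observations, but by Lemma 2 it is efficient at no parameter once $d\ge3$.

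### B. With Missing Data

Missing reports are handled by an EM algorithm in [14], and by weighted versions of (14) in [3]. We show that here no equation of low degree can be efficient.

Let the $d$ children be receivers. For each probe, a set $J\subseteq[d]$ of receivers reports. The sets are drawn independently over probes and independently of the losses, with known probabilities $\pi_J>0$ for all $J$. For example, each report may be lost independently with an arbitrarily small positive probability. We observe $(J,U\cap J)$, whose cell probabilities are

$$p_{J,y}(\theta)=\pi_JA\,b^yq^{J\setminus y}\quad(\emptyset\ne y\subseteq J),\qquad p_{J,\emptyset}(\theta)=\pi_J(1-A+Aq^J).$$

Estimating polynomials in $a$ and the $p_{J,y}$ are defined as before. Efficiency now means attaining the Cramér–Rao bound of this model. The Fisher information is nonsingular, since $\theta$ is a smooth function of the cells with $J=[d]$.

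**Theorem 5.** *In this model, an estimating polynomial that is efficient on a set of parameters of positive measure has degree at least*

$$\frac12\left\lfloor\frac{2^{d-3}}{(d+1)^2}\right\rfloor .$$

*Some estimating polynomial of degree $O(d^22^d)$, linear in $a$, is efficient at every parameter.*

*Proof.* Let $F$ be as in the first statement, with degree $m$. Let $\phi(J,y)$ be the derivative of $a_F$ in $p_{J,y}$, centred to have mean zero.

*1) A consequence of efficiency.* Equality in the Cramér–Rao inequality makes $\phi$ a nonzero linear combination of the scores. So there is a nonzero vector $(\eta_0,\dots,\eta_d)$ with

$$\phi(J,y)=\eta_0+\sum_{j\in J}\eta_j(\mathbf 1[j\in y]-b_j)\qquad(y\ne\emptyset),$$

and $\phi$ has mean zero given $J$. For $J\ne\emptyset$, put $\Delta_J=\eta_0-\sum_{j\in J}\eta_jb_j-\phi(J,\emptyset)$. Then

$$\phi(J,y)-\phi(J,\emptyset)=\Delta_J+\sum_{j\in y}\eta_j\qquad(y\neq\emptyset).$$

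The conditional mean is $\phi(J,\emptyset)+A(1-q^J)\Delta_J+A\sum_{j\in J}b_j\eta_j$. Setting it to zero gives

$$\eta_0-(1-A)\sum_{j\in J}b_j\eta_j=(1-A+Aq^J)\,\Delta_J. \tag{15}$$

*2) An interpolation problem.* Fix $b$ such that $F$ is efficient for infinitely many $A$. By Fubini's theorem, such $b$ form a set of positive measure. The cell probabilities are affine in $A$. Hence any difference of two values of $\phi$, multiplied by $\partial_aF$, is a polynomial in $A$ of degree at most $m-1$.

For $j\geq1$ and any child $i\ne j$, we have $\eta_j=\phi([d],\{i,j\})-\phi([d],\{i\})$. So on the efficient values of $A$, the functions $\eta_j\partial_aF$ and $\Delta_J\partial_aF$ agree with polynomials of degree at most $m-1$. By (15), $\eta_0\partial_aF$ agrees with one of degree at most $m$. Thus (15), multiplied by $\partial_aF$, is a polynomial identity in $A$.

Substitute $A=1/(1-\tau)$ and multiply by $(1-\tau)^m$. The right side becomes divisible by $q^J-\tau$. We obtain polynomials $L_0,\dots,L_d$ of degree at most $m$, not all zero, with

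$$L_0(q^J)+\sum_{j\in J}L_j(q^J)=0\qquad\text{for all }J\ne\emptyset. \tag{16}$$

This is a homogeneous linear system for the coefficients of the $L_j$, and its matrix is polynomial in $q$. The existence of a nonzero solution is a condition on the vanishing of minors. It holds on a set of positive measure, so (16) has a nonzero solution for every $q\in\mathbb C^d$.

*3) Roots of unity.* Let $N=\lfloor2^{d-3}/(d+1)^2\rfloor$, which we may assume is positive. Let $\zeta$ be a primitive $N$th root of unity. Take $q_j=\zeta^{t_j}$, with $t_1,\dots,t_d$ independent and uniform modulo $N$. The products $q^J$ for $J\ne\emptyset$ are then uniform on the $N$th roots of unity and pairwise independent.

Let $\mathbf v_J\in\{\pm1\}^{d+1}$ have entry $1$ in position $0$ and in the positions of $J$, and $-1$ elsewhere. For an $N$th root of unity $\tau$, put

$$M_\tau=\sum_{J\ne\emptyset:\ q^J=\tau}\mathbf v_J\mathbf v_J^{\mathsf T}.$$

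Its mean is $(2^dI-\mathbf v_\emptyset\mathbf v_\emptyset^{\mathsf T})/N$, whose least eigenvalue is $(2^d-d-1)/N\geq2^{d-1}/N$. Each entry has variance at most $2^d/N$. Markov's inequality for the squared Frobenius norm of $M_\tau-\mathbb EM_\tau$ gives

$$\mathbb P(M_\tau\text{ is singular})\le\frac{(d+1)^2\,2^d/N}{(2^{d-1}/N)^2}\le\frac12 .$$

For some choice of $q$, therefore, $M_\tau$ is nonsingular for at least $N/2$ values of $\tau$. For each of these, the indicator vectors of the sets $J$ with $q^J=\tau$ affinely span $\mathbb C^d$. So (16) forces $L_0(\tau)=\dots=L_d(\tau)=0$. A nonzero $L_j$ thus has at least $N/2$ roots, and $m\ge N/2$.

*4) The upper bound.* We count the degree of a one-step estimator [10]. Multiplying the scores and the entries of the Fisher information by

$$A\prod_jb_jq_j\prod_J(1-A+Aq^J)$$

makes them polynomials in $\theta$ of degree $O(d2^d)$. By Cramer's rule, the values $\phi_\theta(J,y)$ of the efficient influence function are ratios of polynomials of degree $O(d^22^d)$. They have a common denominator that does not vanish on $(0,1)^{d+1}$.

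From the normalised complete cells $p_{[d],y}/\pi_{[d]}$, form the preliminary estimate $\tilde\theta$ with $\tilde A=\gamma_1\gamma_2/(\gamma_1+\gamma_2-\gamma_{12})$ and $\tilde b_j=\gamma_j/\tilde A$. Over a common denominator these have degree at most four. Hence

$$\tilde A+\sum_{J,y}\phi_{\tilde\theta}(J,y)\,p_{J,y}$$

is a ratio of polynomials of degree $O(d^22^d)$, with a denominator that is nonzero at every model point. It equals $A$ there. Its derivative with respect to $\tilde\theta$ vanishes there, because $\phi_\theta$ has mean zero and its covariance with the score is $\nabla_\theta A$. Its influence function is therefore $\phi_\theta$. Clearing the denominator gives the required polynomial. ∎

## VII. Conclusion and Future Works

Starting from the explicit estimators of [3], we asked what a fixed polynomial equation of a given degree can achieve at a node with $d\geq3$ children. With complete data, degree two can guarantee $24/25$ of the efficiency of the MLE and no more. Degree three already weights every correlation as the MLE does. Each further factor $n^{-1/2}$ of agreement costs two more degrees, until the degree of the likelihood equation is reached. When reports are missing completely at random and every pattern can occur, efficiency alone requires degree $2^{d+O(\log d)}$.

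These bounds concern degree and asymptotic accuracy, and do not address running time or finite-sample risk. Two questions remain open. One is whether degree $2r-1$ can be attained by a ratio of polynomials for $r\ge3$, or by radicals for $r\ge6$. The other is the polynomial factor left undetermined in Theorem 5.
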